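\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ltl}{\textsc{ltl}\xspace}
\newcommand{\ltol}{\textsc{ltol}\xspace}
\newcommand{\qltol}{\textsc{ltol}$^{\#}$\xspace}
\newcommand{\rcp}{\textsc{ReCiPe}\xspace}
\newcommand{\pspace}{\textsc{pspace}\xspace}
\newcommand{\expspace}{\textsc{expspace}\xspace}
\newcommand{\exptime}{\textsc{exptime}\xspace}
\newcommand{\nexptime}{\textsc{nexptime}\xspace}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\ex}{\bullet^{\exists}}
\newcommand{\all}{\bullet^{\forall}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
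\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Reconfigurable Interaction with Quotas:\\ Polynomial-Space Verification and a Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \ltol specifies systems whose agents address messages by predicates. Its satisfiability and model-checking problems were first placed in \expspace and later shown to be \pspace-complete. We extend the \pspace bound to \emph{quotas}, which group addresses by attributes and restrict how many are targeted in each group. Quotas may occur in formulas and in send guards, and they make the logic exponentially more succinct. Call a family of nested or disjoint groups a hierarchy if the permitted counts are intervals below its top level. Both problems remain \pspace-complete if the groupings form a chain, if the quotas on each message form one hierarchy, or if they form two hierarchies and no set of permitted counts skips two consecutive values. For every finite family of such sets and every number of hierarchies, with single addresses always constrainable, we determine the exact complexity. Satisfiability is complete for \pspace, \exptime or \nexptime, and model checking for the complementary class.
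\end{abstract}

\noindent\textbf{Keywords:} Logics for Agent Reasoning, Verification of Multi-Agent Systems, Counting Constraints

\section{Introduction}

Agents in a reconfigurable system often select their partners by attributes such as type, position or readiness. The \rcp formalism of Abd Alrahman, Perelli and Piterman~\cite{APP20} models this by attaching to each message a predicate over a set $\CV$ of common variables. Their logic \ltol extends \ltl with statements about these predicates. They showed that satisfiability and model checking are in \expspace with respect to $|\CV|$ and \pspace-complete with respect to the remaining parameters. Abd Alrahman and Piterman~\cite{AP21} then proved \pspace-completeness in all parameters, which is the best result we know of.

Since \ltl is already \pspace-hard, what can still be improved is the range of specifications and systems to which the bound applies. An \ltol formula asks only whether \emph{some} or \emph{all} targets of a message have a property. As a result, it cannot tell a set of targets from a suitable subset that is no larger than the formula. Requirements such as ``a majority'', ``two robots of each type'' or ``at most one robot per zone'' do not have this character. The first of them provably needs an \ltol formula of exponential length.

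We add \emph{quotas} to the logic and to the send guards of agents. A quota groups addresses by some of their attributes and gives a set of permitted counts for each group. There may be exponentially many groups, and counts are written in binary. We measure how quotas overlap by their \emph{width}. This is the number of hierarchies needed to arrange the groups, where a hierarchy consists of nested or disjoint groups whose permitted counts are intervals below the top level.

We obtain two results. First, satisfiability and model checking are \pspace-complete in each of three cases: the groupings form a chain; the width is one; or the width is two and no set of permitted counts skips two consecutive values (Theorem~\ref{thm:pspace}). The result of~\cite{AP21} is the case of formulas without quotas and ordinary \rcp guards. Applying that result after translating quotas away would give no better than exponential space.

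Second, we locate the point at which the bound is lost. Fix any finite family of sets of permitted counts and any bound on the width, and always allow conditions on single addresses. Then satisfiability is \pspace-complete, \exptime-complete or \nexptime-complete, according to an explicit criterion (Theorem~\ref{thm:sat}). Model checking follows the same criterion, with co\nexptime in the last case (Theorem~\ref{thm:mc}). Its exponential lower bounds need a guard that leaves the sender a choice of targets. With ordinary guards, model checking is \pspace-complete for all quotas.

\section{An informal overview}

We return to the manufacturing scenario of~\cite{APP20}, in which a product line recruits robots. Let the common variables record a robot's type, zone and serial number, and call an assignment to them an \emph{address}. Let the formula $\mathsf{free}$ describe the addresses of available robots. Consider the condition
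\[
\all\mathsf{free}\ \wedge\ \bigl(\#_{\mathsf{type}}\,\mathsf{free}\in\{2\}\bigr)\ \wedge\ \bigl(\#_{\mathsf{zone}}\,\mathsf{free}\in\{0,2,3\}\bigr).
\]
The first conjunct belongs to \ltol and says that only available robots are targeted. The second asks for two robots of every available type. The third says that a zone contributes either nobody or a crew of two or three. Inside a temporal formula, the condition describes a message. As a send guard, it lets the line pick any team that fits. Quotas count addresses, so they count robots when $\mathsf{free}$ describes addresses in use and no two robots share one.

Every available address can be seen as an edge between its type and its zone. A team is then a subgraph with prescribed degrees. The graph has exponential size, and a team may be too large to store. Nevertheless, the existence of a team can be decided in polynomial space, because the degree problem can be solved in space polylogarithmic in the graph.

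Small changes in the requirements have large effects. If crews must have exactly three members, a zone can force three choices to agree, and this suffices to simulate nondeterministic exponential time. A third grouping, say by shift, has the same effect. Table~\ref{tab} gives one example of each behaviour in our classification.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Permitted counts & Width $1$ & Width $2$ & Width $\ge 3$\\
\midrule
$\{0,1\}$ & \pspace & \pspace & \pspace\\
$\{0\}\cup[2,\infty)$ & \pspace & \pspace & \exptime\\
$\{0\}\cup[3,\infty)$ & \pspace & \exptime & \exptime\\
$\{2\}$ and $\{0,2,3\}$ & \pspace & \pspace & \nexptime\\
$\{2\}$ and $\{0,3\}$ & \pspace & \nexptime & \nexptime\\
\bottomrule
\end{tabular}
\caption{Instances of Theorem~\ref{thm:sat}. Satisfiability is complete for the class shown.}
\label{tab}
\end{table}

\section{Systems and small space}

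We first recall the model of~\cite{APP20}. State variables $\mathcal V$, data variables $\mathrm D$ and common variables $\CV$ are Boolean. Channels and agent identities are coded in binary, and $\star$ is the broadcast channel. The set of \emph{addresses} is $\Omega=2^{\CV}$. A \emph{header} $h=(ch,\mathbf d,k)$ consists of a channel, an assignment to $\mathrm D$ and a sender. An \emph{observation} is a pair $(h,\pi)$, where $\pi\subseteq\Omega$ is the set of \emph{targets}. A \emph{computation} is an infinite sequence $(s_0,m_0)(s_1,m_1)\cdots$ of states $s_i\in2^{\mathcal V}$ and observations $m_i$.

\begin{definition}[System]\label{def:system}
A system is a finite list of agents $\langle V_i,f_i,g^s_i,g^r_i,\mathcal T^s_i,\mathcal T^r_i,\theta_i\rangle$. The sets $V_i$ partition $\mathcal V$, and $s^i$ is the restriction of a state $s$ to $V_i$. The map $f_i:\CV\to V_i$ determines the address $c_i(s)$ of agent $i$. The other components are Boolean formulas. Initial states satisfy all $\theta_i$. There is a transition from $s$ to $s'$ with observation $((ch,\mathbf d,k),\pi)$ if:
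\begin{enumerate}
\item[(S1)] $\pi=\{c\in\Omega: g^s_k(s^k,ch,\mathbf d,c)\}$;
\item[(S2)] $\mathcal T^s_k(s^k,s'^k,\mathbf d,ch)$ holds;
\item[(S3)] for each $j\ne k$, one of the following holds:
\begin{itemize}
\item $g^r_j(s^j,ch)$, $c_j(s)\in\pi$ and $\mathcal T^r_j(s^j,s'^j,\mathbf d,ch)$;
\item $\neg g^r_j(s^j,ch)$ and $s'^j=s^j$;
\item $ch=\star$, $c_j(s)\notin\pi$ and $s'^j=s^j$.
\end{itemize}
\end{enumerate}
The computations of the system are its infinite paths from initial states.
\end{definition}

We use four known results. Below, \emph{small space} means deterministic space polylogarithmic in the input size.

\begin{proposition}[\cite{VW94,SC85}]\label{prop:ltl}
The models of an \ltl formula are accepted by a nondeterministic B\"uchi automaton whose states have polynomial length, and whose transitions, initial states and accepting states are recognisable in polynomial time. Satisfiability of \ltl is \pspace-hard.
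\end{proposition}

\begin{proposition}[\cite{ST17,Mul87,Sav70}]\label{prop:small}
The following can be done in small space: finding a perfect matching of a graph, deciding solvability of a linear system over $\mathbb F_2$, and finding a proper $2$-colouring of a graph. The search algorithms report failure if there is no solution.
\end{proposition}

The first two tasks have circuits of polylogarithmic depth and quasi-polynomial size that can be generated in small space. Such circuits are evaluated depth first~\cite{Bor77}. The third task reduces to reachability.

We also use two standard consequences of recomputing bits on demand. A composition of $O(\log n)$ small-space functions is computable in small space if all intermediate results have size polynomial in $n$. A small-space algorithm can be run in polynomial space on an exponentially long input whose bits are computable in polynomial space.

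\begin{proposition}[{\cite[Theorem 3.0]{Sch78}}]\label{prop:schaefer}
Let $\mathcal R$ be a set of Boolean relations. Suppose that none of the coordinatewise operations $x\wedge y$, $x\vee y$, $\mathrm{majority}(x,y,z)$ and $x\oplus y\oplus z$ preserves all of $\mathcal R$. Then every Boolean relation is definable by an existentially quantified conjunction of relations from $\mathcal R$, applied to constants and to possibly repeated variables.
\end{proposition}

\begin{proposition}[{\cite[Section 6.1]{BGG97}}]\label{prop:tiling}
There is a fixed finite set of tiles, with horizontal and vertical compatibility relations, for which the following problem is \nexptime-hard. Given $n$ in unary and a word of at most $n$ tiles, decide whether the torus $\mathbb Z_{2^n}^2$ has a tiling whose first row starts with that word.
\end{proposition}

\section{\qltol: An extension of \ltol}

Let $\alpha$ range over Boolean formulas on the header, $\beta$ over Boolean formulas on the header and $\CV$, and $X$ over subsets of $\CV$. Let $\Gamma$ range over Boolean formulas on the header, the variables in $X$, and the $|\CV|+1$ bits of a number. Formulas $\varphi$ and descriptors $O$ are given by
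\[
\begin{aligned}
\varphi&::= v\mid\neg\varphi\mid\varphi\vee\varphi\mid\varphi\,\mathsf U\,\varphi\mid\langle O\rangle\varphi,\\
O&::=\alpha\mid\ex\beta\mid\#_X\beta\in\Gamma\mid\neg O\mid O\vee O.
\end{aligned}
\]
The descriptors of the first three kinds are \emph{atoms}. An observation $(h,\pi)$ satisfies $\alpha$ if $h$ does, and satisfies $\ex\beta$ if $(h,c)\models\beta$ for some $c\in\pi$. We write $\all\beta$ for $\neg\ex\neg\beta$. The formula $\langle O\rangle\varphi$ holds at position $i$ if $m_i\models O$ and $\varphi$ holds at $i+1$. The other operators have their usual meaning.

\begin{definition}[Quota]
A \emph{constraint} is a pair $(G,B)$ with $\emptyset\ne G\subseteq\Omega$ and $B\subseteq[0,|G|]$. It is met by $\pi$ if $|\pi\cap G|\in B$. The atom $\#_X\beta\in\Gamma$ is a \emph{quota} with \emph{grouping} $X$. For a header $h$ and $a\in2^X$, put
\[
G_a=\{c\in\Omega: c|_X=a,\ (h,c)\models\beta\},\qquad B_a=\{j\in[0,|G_a|]:\Gamma(h,a,j)\}.
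\]
The constraints of the quota are the pairs $(G_a,B_a)$ with $G_a\neq\emptyset$, and these sets $G_a$ are its \emph{groups}. The observation $(h,\pi)$ satisfies the quota if $\pi$ meets all of its constraints.
\end{definition}

Without quotas, this is \ltol up to a linear translation. Indeed, nested quantifiers collapse in the semantics of~\cite{APP20}, the unquantified descriptors $cv$ and $\neg cv$ mean $\all cv$ and $\ex\neg cv$, and negation is expressed there by duality.

\begin{definition}[System with quotas]
A system with quotas is as in Definition~\ref{def:system}, except that $g^s_i$ is a descriptor whose Boolean formulas may also mention $V_i$. Condition (S1) is replaced by the requirement that the observation satisfy $g^s_k$ at $s^k$.
\end{definition}

An original \rcp guard $g$ is the descriptor $\all g\wedge(\#_{\CV}\,g\in\{1\})$. We call such guards \emph{ordinary}. The \emph{satisfiability} problem asks whether some computation satisfies $\varphi$ at position $0$. The \emph{model-checking} problem asks whether all computations of a given system with quotas do.

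\begin{proposition}\label{prop:succinct}
Let $|\CV|=n\ge1$. Every \ltol formula equivalent to $\langle\#_\emptyset\true\in[2^{n-1},2^n]\rangle\true$ has at least $2^{n-1}$ atoms.
\end{proposition}

\begin{proof}
Fix a state, a header and a set $\pi$ of $2^{n-1}$ addresses. For each atom $\ex\beta$ of the formula that is true of $\pi$, select one witness in $\pi$. The set $\pi'$ of witnesses satisfies the same atoms as $\pi$. Hence the formula does not distinguish the constant computations with targets $\pi$ and $\pi'$, and so $|\pi'|\ge2^{n-1}$.
\end{proof}

We now define the parameters that govern the complexity. An \emph{interval} is a possibly empty set of consecutive integers.

\begin{definition}[Width]
Two constraints $(G,B)$ and $(G',B')$ are \emph{compatible} if $G\cap G'=\emptyset$, or $G\subseteq G'$ and $B$ is an interval, or $G'\subseteq G$ and $B'$ is an interval. A \emph{hierarchy} is a family of pairwise compatible constraints. The \emph{width} of a family is the least $w\geq1$ such that it can be partitioned into $w$ hierarchies.
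\end{definition}

The groups of one quota are disjoint, so any two quotas have width at most two. The same holds for any number of quotas that share $\beta$, permit intervals of counts, and have groupings that lie on two chains under inclusion. A constraint on a single address is compatible with every constraint. In particular, this applies to a \emph{pin}, that is, a constraint $(\{c\},\{0\})$ or $(\{c\},\{1\})$. Thus ordinary guards never increase the width, and neither do the atoms $\ex\beta$.

\begin{definition}[Contexts and types]
A \emph{context} is a header, together with a state of the sender in the case of model checking. Its constraints are those of all quotas in the formula and in the sender's guard. An input has width at most $w$ if every context does. It has \emph{type} $\cB$, for a family $\cB$ of subsets of $\N$, if every constraint $(G,B)$ of every context satisfies $|G|=1$ or $B=B_0\cap[0,|G|]$ for some $B_0\in\cB$.
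\end{definition}

Messages with different headers may therefore use unrelated groupings. We treat width and type as promises on the input.

A set $B$ has a \emph{gap} if it has successive elements $j$ and $j+g$ with $g\ge2$. The gap is \emph{long} if $g\ge3$. Four families of sets play a special role:
\[
\begin{aligned}
\cL&=\{\emptyset,\N\}\cup\{[0,b]:b\ge0\} &&\text{(upper bounds)},\\
\cU&=\{\emptyset,\{0\}\}\cup\{[b,\infty):b\ge0\} &&\text{(lower bounds)},\\
\cP&=\{\emptyset,\{0\},\N,2\N,2\N+1\} &&\text{(parities)},\\
\cQ&=\cU\cup\{\{0\}\cup[b,\infty):b\ge2\} &&\text{(quorums)}.
\end{aligned}
\]
Note that $B\in\cQ$ exactly when every positive $j\in B$ has $j+1\in B$.

\begin{definition}[Tame pair]
A pair $(\cB,w)$ is \emph{tame} if $w=1$, or $w=2$ and no set in $\cB$ has a long gap, or $\cB$ is contained in one of $\cL$, $\cU$ and $\cP$.
\end{definition}

\section{Degree constraints in small space}\label{sec:factor}

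This section supplies the tool needed for width two. Consider a loopless multigraph with a set $B(v)\subseteq\N$ at each vertex. A \emph{factor} is an edge set $F$ whose degrees satisfy $d_F(v)\in B(v)$ for all $v$. Cornu\'ejols~\cite{Cor88} decides existence in polynomial time when there are no long gaps. We need a space bound instead, and we prove it in full.

We may assume that $\emptyset\neq B(v)\subseteq[0,\deg v]$. A \emph{parity interval} is a set $\{l,l+2,\dots,r\}$. The first lemma uses the classical gadget of Tutte~\cite{Tut54}.

\begin{lemma}\label{lem:simple}
If each $B(v)$ is an interval or a parity interval, then a factor can be found, or shown not to exist, in small space.
\end{lemma}

\begin{proof}
Add a vertex $z$. Whenever $B(v)$ is an interval $[l,r]$, join $v$ to $z$ by $r-l$ edges and replace $B(v)$ by $\{r\}$. The degree of $z$ is unrestricted, and we try its two parities in turn. All sets are now parity intervals.

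Replace each edge $e=uv$ by adjacent vertices $e_u,e_v$. Replace each vertex $v$, with set $\{l,l+2,\dots,r\}$, by $r$ vertices adjacent to all $e_v$, and make $r-l$ of these a clique. Given a perfect matching, select $e$ if $e_u$ is not matched to $e_v$. The selected degree at $v$ is $r$ minus twice the number of matched clique edges, so we get a factor. Conversely, every factor arises in this way. Apply Proposition~\ref{prop:small}.
\end{proof}

One further gadget will be used twice. A \emph{relay} from $v$ to $v'$ with bounds $[l,r]$ consists of $r$ new vertices with set $\{1\}$. All of them are joined to $v'$, and $r-l$ of them are also joined to $v$. The set at $v$ becomes $\{r\}$. Suppose that $x$ edges outside the relay are selected at $v$. Then the selection can be completed on the relay exactly when $l\le x\le r$, and in that case exactly $x$ relay edges are selected at $v'$.

Put $H(v)=[\min B(v),\max B(v)]$, and call $F$ \emph{admissible} if $d_F(v)\in H(v)$ for all $v$. Fix parity intervals $I(v)$ such that $I(v)=B(v)\cap[\min I(v),\max I(v)]$. An integer outside $I(v)$ is a \emph{hole} of $v$ if it lies between two elements of $I(v)$, and is \emph{outer} otherwise. Let $f_v(j)$ be the distance from $j$ to $I(v)$. The \emph{cost} of $F$ is $\sum_v f_v(d_F(v))$. An admissible set of least cost is \emph{optimal}.

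To compare admissible sets $F$ and $F'$, consider the edge ends of $F\triangle F'$ at a vertex $u$. Form as many \emph{neutral pairs} as possible, each with one end from $F\setminus F'$ and one from $F'\setminus F$. The remaining $|d_F(u)-d_{F'}(u)|$ ends are \emph{free}. Following the pairs splits $F\triangle F'$ into closed trails and trails between unpaired ends.

To \emph{switch} a subset of $F\triangle F'$ is to take its symmetric difference with $F$. Suppose that a switch separates no neutral pair. Then each free end that it contains moves the degree one step from $d_F(u)$ towards $d_{F'}(u)$. In particular, the result is admissible.

\begin{lemma}\label{lem:noholes}
If there is a factor, then some optimal set has no degree in a hole.
\end{lemma}

\begin{proof}
Let $F'$ be a factor, and choose an optimal $F$ minimising $|F\triangle F'|$. If $d_F(v)$ is a hole, then $d_F(v)\ne d_{F'}(v)$, so a trail starts with a free end at $v$. Switch it. Its first end lowers the cost by one, and its last end raises the cost by at most one. The result is optimal and closer to $F'$, a contradiction.
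\end{proof}

\begin{lemma}\label{lem:repair}
Let $F,F'$ be optimal, with $d_F(v)$ a hole and $d_{F'}(v)$ outer. Then there is an optimal $F''$ with $d_{F''}(v)=d_{F'}(v)$ such that, for every $u\ne v$, the degrees $d_{F''}(u)$ and $d_F(u)$ are equal or both lie in $I(u)$.
\end{lemma}

\begin{proof}
Write $x=d_F$ and $y=d_{F'}$. For $u\ne v$, we label the free ends at $u$ according to the closed segment between $x(u)$ and $y(u)$.

If the segment misses $I(u)$, then $f_u$ is strictly monotone on it. Label all free ends \emph{gains} if $f_u(y(u))<f_u(x(u))$, and \emph{losses} otherwise.

If the segment meets $I(u)$, its first point in $I(u)$ is $f_u(x(u))$ steps from $x(u)$, and its last is $f_u(y(u))$ steps from $y(u)$. These two points are an even distance apart. Label $f_u(x(u))$ free ends gains and $f_u(y(u))$ losses, and arrange the rest in \emph{double pairs}.

In both cases, losses minus gains at $u$ equals $f_u(y(u))-f_u(x(u))$. Moreover:
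\begin{quote}
$(*)$ A switch that separates no pair at $u$, and contains $g$ gains and $l$ losses there, raises the cost at $u$ by at most $l-g$.
\end{quote}
This is clear in the first case. In the second, a switch with $b$ double pairs moves the degree by $g+2b+l$ steps. The point $f_u(x(u))+2b$ steps from $x(u)$ lies in $I(u)$, so the new cost is at most $f_u(x(u))-g+l$.

Now form trails by following both kinds of pairs. The unpaired ends are the gains, the losses and the free ends at $v$. No trail joins a gain to another gain or to a free end at $v$, since switching it would lower the cost by at least two. Thus every gain is joined to a loss. As $F$ and $F'$ have equal cost,
\[
\#\text{losses}-\#\text{gains}=1-f_v(y(v))\le0.
\]
Hence every loss is joined to a gain, and $f_v(y(v))=1$. A trail starting with a free end at $v$ must therefore finish with one.

Obtain $F''$ by switching all trails of this last kind. Then $d_{F''}(v)=y(v)$, and by $(*)$ the cost rises at no vertex. So $F''$ is optimal, and $x(u)\in I(u)$ implies $d_{F''}(u)\in I(u)$.

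It remains to show that these trails use no double pair at a vertex $u$ with $x(u)\notin I(u)$. Otherwise, cut one of them in the middle of its first such pair, and switch only the initial piece. The degree at that vertex $u$ moves one step towards $y(u)$. Since the segment meets $I(u)$, the cost at $u$ falls by one. It also falls by one at $v$, and by $(*)$ it rises nowhere. This contradicts optimality.
\end{proof}

\begin{lemma}\label{lem:factor}
If no $B(v)$ has a long gap, then the existence of a factor can be decided in small space.
\end{lemma}

\begin{proof}
We first describe a search routine. It is given a bound $\mu$ and sets $A(v)$, each equal to $I(v)$ or to a nonempty subinterval of $H(v)$. It finds a set of cost at most $\mu$ with all $d_F(v)\in A(v)$, if there is one.

Let $\Delta$ be the maximum degree, and add a vertex $z$ with set $[0,\mu]$. A vertex with $A(v)=I(v)$ simply receives that set. For any other vertex $v$, add a relay with bounds $A(v)$ to a new vertex $v'$ with set $I(v)+\Delta$. Join $v'$ to $z$ by $\Delta$ edges and by $\Delta$ paths of length two whose middle vertices have set $\{1\}$. Suppose that $a$ of the direct edges and $b$ of the path edges at $z$ are selected. Then $v'$ has degree $d_F(v)+a-b+\Delta$, and $z$ is charged $a+b$. The least feasible charge is $f_v(d_F(v))$. Lemma~\ref{lem:simple} thus implements the routine.

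Use Lemma~\ref{lem:simple} to find an admissible $F_0$, and reject if there is none. Let $\delta>0$ be the number of \emph{violated} vertices, those with $d_{F_0}(v)\notin B(v)$. We show how to halve this number.

Cut $H(v)$ between every two consecutive integers that both belong to $B(v)$. As there are no long gaps, each piece meets $B(v)$ in a parity interval containing the endpoints of the piece. Let $I(v)$ be this parity interval for the piece containing $d_{F_0}(v)$. Then $F_0$ has cost $\delta$. Also, an outer value in $H(v)$ at distance one from $I(v)$ belongs to $B(v)$. Perform the following steps with the search routine.
\begin{enumerate}
\item Compute the optimal cost $\mu\le\delta$.
\item For each $v$, compute the least outer degree $t(v)$ that $v$ has in any optimal set, if there is one.
\item Find an optimal $F_1$ with $d_{F_1}(v)\in I(v)$ whenever $t(v)$ is undefined. If there is none, reject. This is correct by Lemma~\ref{lem:noholes}.
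\item Find an optimal $F_2$ as follows. Where $d_{F_1}(v)$ is a hole, require $d_{F_2}(v)=t(v)$. Where it is outer, require the same degree. Where it lies in $I(v)$, require a degree in $I(v)$. Such a set exists by applying Lemma~\ref{lem:repair} to the holes one after another.
\end{enumerate}
No degree of $F_2$ is a hole. Each violated vertex therefore costs at least two, so there are at most $\delta/2$ of them. Logarithmically many rounds produce a factor or reject. Each round is a small-space function with output of polynomial size, so their composition runs in small space.
\end{proof}

\section{Realising one observation}

A \emph{query} consists of a context and truth values for a list of atoms. These atoms are quotas of the context or have the form $\ex\beta$. The query asks whether some $\pi\subseteq\Omega$ gives the atoms those values. Every query can be decided in \nexptime by guessing $\pi$.

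\begin{lemma}\label{lem:query}
Queries can be decided in polynomial space if their context satisfies one of the following conditions:
\begin{enumerate}
\item[(a)] the groupings of the quotas that have a group form a chain under inclusion;
\item[(b)] the width is one;
\item[(c)] the width is at most two, and no set of permitted counts has a long gap.
\end{enumerate}
\end{lemma}

\begin{proof}
We turn the query into a family of constraints.
\begin{itemize}
\item For a true atom $\ex\beta$, choose an address satisfying $\beta$ and pin it to $1$.
\item For a false atom $\ex\beta$, pin all addresses satisfying $\beta$ to $0$.
\item For a true quota, impose all its constraints.
\item For a false quota, choose one of its constraints $(G,B)$ and some $j\in[0,|G|]\setminus B$, and impose $(G,\{j\})$.
\end{itemize}
The answer is positive exactly when, for some choices, the resulting family has a solution. The choices have polynomial length, so we can enumerate them. Adding pins and replacing sets by singletons neither increases the width nor creates gaps. The family has at most exponential size, and its bits are computable in polynomial space. Which condition holds can also be tested in polynomial space, using $2$-colouring for (c).

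\smallskip\noindent\emph{Cases (a) and (b).}
We order $\Omega$ so that no two groups of the same quota interleave. In case (a), take the lexicographic order in which the variables of smaller groupings come first.

In case (b), any two groups are nested or disjoint. For each address, list the distinct groups containing it from largest to smallest, naming each by the first constraint in which it occurs. The list has at most one entry per quota. Order addresses lexicographically by these lists, and break ties by the addresses themselves. The members of a group $G$ are exactly the addresses whose lists begin with all the groups that include $G$. They are therefore consecutive.

Both orders are computable in polynomial space. Scan $\Omega$ in that order, guessing membership in $\pi$ and checking pins on the way. For each quota, keep the name of its current group and one counter. Check any constraint imposed on that group when the next group of the quota starts or the scan ends. This takes nondeterministic polynomial space, and Savitch's theorem~\cite{Sav70} applies.

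\smallskip\noindent\emph{Case (c).}
Reject if some set is empty. Otherwise, split the constraints into two hierarchies by $2$-colouring their incompatibility graph. Add $(\{c\},\{0,1\})$ to both hierarchies for every $c\in\Omega$.

Within each hierarchy, order constraints by inclusion of their groups. Among constraints with equal groups, use a fixed linear order with non-intervals last. Constraints whose groups intersect are then comparable, so the order is a forest. By compatibility, every non-root has an interval as its set.

Build a graph with one vertex for each constraint. For each address $c$, add an edge $e_c$ joining the lowest constraints that contain $c$ in the two forests. From each non-root $(G,B)$, add a relay with bounds $B$ to its parent. Each root keeps its own set.

Given a factor, let $\pi=\{c:e_c\text{ is selected}\}$. By induction from the leaves, the number of selected edges at the vertex of $(G,B)$, outside the relay to its parent, is $|\pi\cap G|$. The relays and roots therefore enforce all constraints. Conversely, each solution $\pi$ extends to a factor by completing the relays from the leaves upwards. The graph is built in small space from the family and has no long gaps. Lemma~\ref{lem:factor} now gives polynomial space in the size of the query.
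\end{proof}

\begin{lemma}\label{lem:families}
Fix a finite family $\cB$. Queries of type $\cB$ and arbitrary width can be decided in polynomial space if $\cB$ is contained in $\cL$, $\cU$ or $\cP$, and in exponential time if $\cB\subseteq\cQ$.
\end{lemma}

\begin{proof}
A constraint on a single address is a pin, is vacuous or is unsatisfiable, and so is its negation. For every other constraint we can find a corresponding $B_0\in\cB$ in polynomial space.

Proceed as in Lemma~\ref{lem:query}, but treat the chosen constraint $(G,B)$ of a false quota differently. If $B_0$ is a parity class, impose the opposite parity. Otherwise, membership in $B_0$ is constant from some $b^*$ onwards, where $b^*$ depends only on $\cB$. Choose $j\le b^*$ with $j\notin B_0$, choose $j$ addresses of $G$, and pin them to $1$. If $j<b^*$, pin the rest of $G$ to $0$. These choices cover exactly the ways of violating the constraint, and they have polynomial length. We are left with pins and with sets from the relevant one of the four families.

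For $\cL$, a solution exists exactly when the set of addresses pinned to $1$ is a solution. For $\cU$, replace constraints with set $\{0\}$ by pins. A solution then exists exactly when the set of addresses not pinned to $0$ is a solution. For $\cP$, we have a linear system over $\mathbb F_2$, and Proposition~\ref{prop:small} applies. All three tests take polynomial space.

For $\cQ$, start with the set $P$ of addresses not pinned to $0$. While some constraint $(G,B)$ other than a pin has $0<|P\cap G|\notin B$, remove $G$ from $P$. Every solution $\pi$ stays inside $P$, because $0<|\pi\cap G|\in B$ would imply $|P\cap G|\in B$. After at most $|\Omega|$ removals, any constraint still violated by $P$ has a group disjoint from $P$. It is then violated by every subset of $P$. So a solution exists exactly when the final $P$ is one.
\end{proof}

\section{Simulating exponential time}

For $B\subseteq\N$, let $R_{B,r}$ be the relation consisting of the tuples in $\{0,1\}^r$ whose sum lies in $B$. We first determine when these relations define everything, and then show how to reuse variables within the available width.

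\begin{lemma}\label{lem:define}
If $\cB$ is contained in none of $\cL$, $\cQ$ and $\cP$, then every Boolean relation is definable, in the sense of Proposition~\ref{prop:schaefer}, from the relations $R_{B,r}$ with $B\in\cB$.
\end{lemma}

\begin{proof}
Fix $B$, view tuples as sets, and let $r$ be sufficiently large. For a positive $j\in B$, consider $S\cup\{a\}$, $S\cup\{b\}$ and $S\cup\{c\}$, where $|S|=j-1$ and $a,b,c$ are distinct elements outside $S$.

The intersection of two of these sets and the majority of all three both equal $S$. So closure of all $R_{B,r}$ under either operation forces $B\in\cL$. The union of two has size $j+1$, so closure under $\vee$ forces $B\in\cQ$.

The sum modulo $2$ of all three has size $j+2$. If $j\ge2$, the sum of three distinct $j$-subsets of a $(j+1)$-set has size $j-2$. Under closure for $x\oplus y\oplus z$, each positive member of $B$ thus brings its whole parity class with it. In addition, $0,1\in B$ implies $2\in B$. This forces $B\in\cP$. Proposition~\ref{prop:schaefer} completes the proof.
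\end{proof}

\begin{lemma}\label{lem:copy}
Suppose that $(\cB,w)$ is not tame. For any variables $z_1,\dots,z_m$, one can construct in polynomial time a gadget that is solvable exactly when they are all equal. It uses auxiliary variables, pins, and relations $R_{B,r}$ of bounded arity with $B\in\cB$, each applied to distinct variables. These relations are coloured with at most $w$ colours so that no variable occurs twice in one colour and no $z_i$ occurs in colour $1$.
\end{lemma}

\begin{proof}
Let $j$ and $j+g$ be successive elements of some $B\in\cB$. Apply $R_{B,j+g}$ to $j$ fresh variables pinned to $1$ and to $g$ other variables. This says exactly that the latter are equal. By filling places with fresh variables, it equates any number of variables up to $g$.

If there is a long gap, we can equate three variables. Equate $z_i,l_i,r_i$ in colour $2$ for each $i$, and equate $r_i,l_{i+1}$ in colour $1$ for $i<m$.

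If there is no long gap, then $w\ge3$. If some set has a gap, equate $z_i,z_{i+1}$ for $i<m$, using colours $2$ and $3$ alternately.

Otherwise all sets are intervals. Since $\cB\not\subseteq\cL$, one has a minimum $j\ge1$. With $j-1$ pinned variables, it gives a binary relation $P$ that permits sum $1$ and forbids sum $0$. Since $\cB\not\subseteq\cU$, one has a maximum $j'\ge1$. With $j'-1$ pinned variables, it gives a binary relation $Q$ that permits sum $1$ and forbids sum $2$. Impose $P(z_i,y_i)$ in colour $2$ and $Q(y_i,z_{i+1})$ in colour $3$, with indices modulo $m$. Then $z_{i+1}=1$ implies $y_i=0$ and hence $z_i=1$, so all $z_i$ agree. When they agree, $y_i=1-z_i$ solves the gadget.
\end{proof}

\begin{lemma}\label{lem:hard}
Suppose that $(\cB,w)$ is not tame. Deciding whether a descriptor of type $\cB$ and width at most $w$ holds for some observation is \exptime-hard. If $\cB\not\subseteq\cQ$, it is \nexptime-hard. The descriptors used do not mention the header.
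\end{lemma}

\begin{proof}
We pass through \emph{grid systems}. Such a system has $n$ in unary, a list of labels, and a Boolean variable $(p,a)$ for each position $p\in\mathbb Z_{2^n}^2$ and label $a$. A \emph{rule} consists of a Boolean formula $\gamma$ on the bits of a position, a relation $R$, and arguments $(\delta_1,a_1),\dots,(\delta_r,a_r)$ with $\delta_i\in\{-1,0,1\}^2$. It imposes $R$ on the variables $(q+\delta_i,a_i)$ for every $q\models\gamma$. Arguments may repeat. A \emph{pinning rule} fixes the value of $(q,a)$ for all $q\models\gamma$. We consider systems in which all other rules use relations $R_{B,r}$ of bounded arity with $B\in\cB$.

\smallskip\noindent\emph{The case $\cB\not\subseteq\cQ$.}
Non-tameness also excludes $\cB\subseteq\cL$ and $\cB\subseteq\cP$. Take the tiles of Proposition~\ref{prop:tiling} as labels. Require at least one true label at each position, forbid incompatible true labels at neighbouring positions, and pin the initial word. This system is solvable exactly when there is a tiling. It uses two fixed relations, which we replace by their definitions from Lemma~\ref{lem:define}. Existential variables become fresh labels with offset zero, and constants become pinned labels.

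\smallskip\noindent\emph{The case $\cB\subseteq\cQ$.}
Since $\cB\not\subseteq\cU$, it contains some $B=\{0\}\cup[b,\infty)$ with $b\ge2$. The clause $y\to y_1\vee y_2\vee y_3$ is then equivalent to $y+by_1+by_2+by_3\in B$. This is an instance of $R_{B,3b+1}$.

Fix a deterministic one-tape Turing machine deciding an \exptime-complete language in exponential time. Choose $n$, polynomial in the input length, so that its run fits into a $2^n\times2^n$ table without wrapping around. Each symbol of the table is a fixed function $F$ of the three symbols above it. Take the symbols as labels, and write $y_{i,j,a}$ for the variable with label $a$ in row $i$ and column $j$. Pin the variables of the actual symbols in row $0$ to $0$. Pin all variables of symbols carrying the rejecting state to $1$. For $i\geq 1$ and all symbols $a,a',a''$, impose
\[
y_{i,j,F(a,a',a'')}\ \to\ y_{i-1,j-1,a}\vee y_{i-1,j,a'}\vee y_{i-1,j+1,a''}.
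\]
By induction, any solution assigns $0$ to every actual symbol of the run. Conversely, assigning $0$ to exactly those symbols satisfies all the clauses. The system is therefore solvable exactly when the machine accepts.

\smallskip\noindent\emph{From grid systems to descriptors.}
For the $i$th argument $(\delta_i,a_i)$ of each non-pinning rule $\rho$, replace $a_i$ by a fresh copy $a_{\rho,i}$, and put $\delta(a_{\rho,i})=\delta_i$. Give these rules colour $1$. At every position, equate each original label with its copies using Lemma~\ref{lem:copy}. The gadgets use fresh labels and zero offsets. Put $\delta(a)=0$ for every label that is not a copy. Solvability is preserved, and each variable now occurs at most once in each colour.

Let an address consist of two positions $p,q$ and a label $a$, all in binary. Represent the variable $(p,a)$ by the address $(p,p-\delta(a),a)$. These addresses are described by a formula $\mathsf{wf}$ of polynomial size, since equality and successor modulo $2^n$ have such formulas. Translate an original rule $\rho$ with condition $\gamma$ and relation $R_{B,r}$ into
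\[
\#_{q}\bigl(\mathsf{wf}\wedge\gamma(q)\wedge a\in\{a_{\rho,1},\dots,a_{\rho,r}\}\bigr)\in B\cap[0,r].
\]
Its groups are exactly the tuples of variables to which $\rho$ applies. Translate gadget rules in the same way, grouping by $p$. Translate pinning rules into quotas with grouping $\CV$.

The conjunction of these quotas is satisfiable exactly when the grid system is solvable. Groups of the same colour are disjoint, and pins are compatible with everything, so the width is at most $w$. The type is $\cB$. Only a fixed initial segment of finitely many sets in $\cB$ is consulted, so the reduction takes polynomial time.
\end{proof}

\section{Satisfiability and model checking}

It remains to connect single observations with computations. As in~\cite{AP21}, the automaton reads truth values of descriptors, and their consistency is checked separately.

\begin{lemma}\label{lem:search}
Let $\mathsf C$ be \pspace, \exptime or \nexptime. If the queries arising from a class of inputs can be decided in $\mathsf C$, then satisfiability and the complement of model checking for that class are in $\mathsf C$.
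\end{lemma}

\begin{proof}
Regard atoms as propositions, and replace $\langle O\rangle\psi$ by $O\wedge\mathsf X\psi$, where $\mathsf X$ is the next operator. This turns $\varphi$ into an \ltl formula of linear size.

For model checking, take the automaton of Proposition~\ref{prop:ltl} for its negation. Form a graph whose nodes $(s,r)$ pair a system state with an automaton state. An edge from $(s,r)$ to $(s',r')$ is witnessed by a header $h$ with sender $k$ and a truth assignment $\tau$. The assignment covers the atoms of $\varphi$, those of $g^s_k$ at $s^k$, and, for each $j\neq k$, the atom $\ex(\CV=c_j(s))$, which states that $c_j(s)\in\pi$. We require that:
\begin{itemize}
\item $\tau$ agrees with $h$ on header atoms and makes the guard true;
\item (S2) and (S3) hold, with membership in $\pi$ read from $\tau$;
\item the automaton can move from $r$ to $r'$ on $(s,\tau)$;
\item the query given by this context and the remaining values of $\tau$ is positive.
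\end{itemize}
Targets at different steps can be chosen independently. Hence the system has a computation violating $\varphi$ exactly when an accepting node lies on a cycle reachable from an initial node. For satisfiability, use the automaton for $\varphi$, drop the system and its conditions, and include $s$ in the witness of each edge.

Nodes and witnesses have polynomial length. For \pspace, search for the cycle nondeterministically and apply Savitch's theorem. For \exptime, construct the graph. For \nexptime, guess a path and a cycle of at most exponential length, together with a certificate for each query on them.
\end{proof}

In the lower bounds, the \emph{free agent} is a one-agent system with arbitrary initial state, send transition relation $\true$, and the descriptor $\true$ as its guard. It can produce every sequence of states and every choice of targets.

\begin{theorem}\label{thm:pspace}
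Satisfiability of \qltol, and model checking of \qltol on systems with quotas, are \pspace-complete for inputs in which every context satisfies one of the following:
\begin{enumerate}
\item[(a)] the groupings of the quotas that have a group form a chain;
\item[(b)] the width is one;
\item[(c)] the width is at most two, and no set of permitted counts has a long gap.
\end{enumerate}
The space bound is polynomial in the total input length. In particular, it is polynomial in $|\CV|$ and in the binary length of the counts.
\end{theorem}

\begin{proof}
The upper bound follows from Lemmas~\ref{lem:query} and~\ref{lem:search}. Hardness holds without quotas: $\langle\true\rangle$ is the next operator, and an \ltl formula is satisfiable exactly when the free agent violates its negation.
\end{proof}

\begin{theorem}\label{thm:sat}
Let $\cB$ be a finite family of subsets of $\N$, and let $w\ge1$. Satisfiability of \qltol formulas of type $\cB$ and width at most $w$ is:
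\begin{enumerate}
\item \pspace-complete if $(\cB,w)$ is tame;
\item \exptime-complete if $(\cB,w)$ is not tame and $\cB\subseteq\cQ$;
\item \nexptime-complete otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
Intersecting a set with $[0,|G|]$ creates no gap. So Lemmas~\ref{lem:query} and~\ref{lem:families} place queries in \pspace in the first case. Lemma~\ref{lem:families} places them in \exptime in the second, and they are always in \nexptime. Lemma~\ref{lem:search} gives the three upper bounds. The first lower bound is that of \ltl. The other two follow by applying Lemma~\ref{lem:hard} to formulas $\langle O\rangle\true$.
\end{proof}

\begin{theorem}\label{thm:mc}
In the three cases of Theorem~\ref{thm:sat}, model checking for inputs of type $\cB$ and width at most $w$ is, respectively, \pspace-complete, \exptime-complete and co\nexptime-complete. If all guards are ordinary, model checking is \pspace-complete with no restriction on type or width.
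\end{theorem}

\begin{proof}
The three upper bounds follow from the same lemmas as before. Hardness for \pspace was shown in Theorem~\ref{thm:pspace}, and that argument also works with the ordinary guard $\true$. For the descriptors $O$ of Lemma~\ref{lem:hard}, the free agent satisfies $\neg\langle O\rangle\true$ exactly when $O$ is unsatisfiable. This gives the other lower bounds.

Finally, an ordinary guard determines $\pi$, and membership in $\pi$ can be tested in polynomial time. Every atom can then be evaluated in polynomial space by enumerating addresses and counting. Lemma~\ref{lem:search} applies.
\end{proof}

\section{Concluding Remarks}

We have extended the \pspace bound for \ltol to an exponentially more succinct logic, and to systems that choose their targets subject to quotas, under the conditions of Theorem~\ref{thm:pspace}. For finite families of permitted counts and bounded width, the classification is exact. Outside the tame cases, polynomial space is impossible unless $\pspace=\exptime$.

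\smallskip\noindent\textbf{Related works.}
The model, the logic and the first complexity bounds come from~\cite{APP20}. The closest result is the \pspace bound of~\cite{AP21}, and Lemma~\ref{lem:search} follows its use of an alphabet derived from the descriptors. The \textsc{r-check} tool~\cite{AADP23} implements verification for these models. Other counting temporal logics count positions along a path~\cite{LMP13} or agents satisfying a temporal property~\cite{SNO20}. Our quotas instead constrain an exponentially large set within a single step.

Pairs of nested families of interval quotas are familiar from allocation problems, where they are called bihierarchies and are treated by network flows~\cite{BCKM13}. The role of long gaps in degree constraints goes back to Lov\'asz~\cite{Lov72} and Cornu\'ejols~\cite{Cor88}. Maximal parity intervals and decompositions into alternating trails appear in the algorithms of Dudycz and Paluch~\cite{DP18} and Kobayashi~\cite{Kob23}; see also Seb\H{o}~\cite{Seb93}. Section~\ref{sec:factor} is auxiliary. It combines those ideas with the matching algorithm of Svensson and Tarnawski~\cite{ST17}, on which our upper bound for width two depends.

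The lower bounds use Schaefer's theorem~\cite{Sch78}, together with copying gadgets of the kind known from constraint problems with few occurrences per variable~\cite{Fed01,DF03}. The exponential rise in complexity under succinct descriptions was studied in~\cite{PY86}, and for periodically described satisfiability problems in~\cite{MHRS98}.

\smallskip\noindent\textbf{Future works.}
Theorem~\ref{thm:pspace} allows arbitrary binary thresholds, but the trichotomy concerns finite families of sets. With unbounded thresholds, a negated upper bound acts as a large lower bound, so the proof of Lemma~\ref{lem:families} no longer applies. We leave the classification of infinite families open. It would also be useful to refine width three by separating a few global counts from a full third grouping. Finally, our algorithm for width two saves space by extensive recomputation, and a symbolic implementation would need different techniques.

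\end{document}
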